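\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\Ht}{{\mathsf H_2}}
\newcommand{\Lt}{\mathsf L_2}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}
\newcommand{\bE}{\mathbf E}
\newcommand{\bK}{\mathbf K}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bV}{\mathbf V}
\newcommand{\bW}{\mathbf W}
\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}
\newcommand{\bx}{\mathbf x}
\newcommand{\bpsi}{\bm\psi}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ii}{\mathrm i}
\newcommand{\res}{\mathsf{res}}
\newcommand{\sys}[3]{\left[\begin{array}{c|c}#1&#2\\ \hline #3&\mathbf 0\end{array}\right]}

\title{Linear time-periodic dynamical systems: Short proofs of the $\mathsf H_2$ pole-residue formula and error bound}
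\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Magruder, Gugercin and Beattie developed an $\Ht$ theory for linear time-periodic (\textsf{LTP}) systems in Floquet form. It consists of a finiteness criterion for the norm, a pole-residue formula for the inner product, and a bound in terms of a linear time-invariant (\textsf{LTI}) system, on which their model reduction method rests.

We obtain all three directly from the impulse response. For a Hurwitz, diagonalizable state matrix and square integrable periodic input and output maps, the pole-residue formula is the termwise integral of an absolutely convergent series. No contour, smoothness assumption or common state matrix is needed. The printed formula requires two corrections, a complex conjugation and the counting of coincident poles only once, and we show that both are necessary. For input and output maps that are trigonometric polynomials of degree at most $N$, the bound is one application of the Cauchy--Schwarz inequality. Its constant $\sqrt{2N+1}$ is attained.
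\end{abstract}

\noindent\textbf{AMS Subject Classification:} 93A15, 93C05

\section{Introduction}

The objects of this paper are single-input/single-output \textsf{LTP} systems
\begin{equation}\label{eq:sys}
\cG:\left\{\begin{aligned}
\dot\bx(t)&=\bA(t)\bx(t)+\bb(t)u(t)\\
y(t)&=\bc^T(t)\bx(t)
\end{aligned}\right.
\qquad\left(\text{written } \cG=\sys{\bA(t)}{\bb(t)}{\bc^T(t)}\right),
\end{equation}
with $n$ states and $\bx(0)=0$. The coefficients have period $T$ and may be complex, and $\omega_0=2\pi/T$. Throughout, $\bA$ is continuous, and $\bb$ and $\bc$ are square integrable over a period. A Floquet transformation replaces $\bA(t)$ by a constant matrix $\bQ$.

Magruder, Gugercin and Beattie \cite{MGB} approximate such systems by systems of lower order, with the error measured in a periodic $\Ht$ norm. Their analysis has three principal results, and we give a short proof of each.
\begin{enumerate}
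\item The norm is finite when $\bQ$ is Hurwitz. This is \cite[Theorem 3.5]{MGB} and our Theorem~\ref{thm:finite}.
\item When $\bQ$ is also diagonalizable, the inner product is a sum over poles, with each residue weighted by a transfer function value at the reflected pole. This is \cite[Theorems 3.6 and 3.7]{MGB}, which assume simple eigenvalues, and our Theorems~\ref{thm:key} and~\ref{thm:poleres}.
\item When the Floquet form has no harmonics beyond order $N$, the norm is at most $\sqrt{2N+1}$ times that of an \textsf{LTI} system with $2N+1$ inputs and outputs. This is \cite[Theorem 4.1]{MGB} and our Theorem~\ref{thm:bound}.
\end{enumerate}
The second result has the most involved proof in \cite{MGB}, while the third justifies the algorithm proposed there. We prove the second in corrected form, because its printed form admits counterexamples. Section~\ref{sec:compare} gives the exact comparison.

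Our method is to stay in the time domain. There each harmonic of the impulse response is a sum of decaying exponentials with summable coefficients, and integrating against an exponential is the same as evaluating a Laplace transform. Besides Floquet's theorem, we use only the identities of Parseval and Plancherel, the Cauchy--Schwarz inequality, and standard rules for interchanging sums and integrals. No result of \cite{MGB} is assumed.

\section{Background}

\subsection{Previous work on the $\Ht$ analysis of \textsf{LTP} systems}

The decomposition of an \textsf{LTP} system into time-invariant subsystems, and the resulting identity \eqref{eq:parseval}, are taken from Sandberg, M\"ollerstedt and Bernhardsson \cite{SMB}. The expansion \eqref{eq:hk} is the time-domain form of a formula of Sandberg \cite{San}. Both are rederived below.

For rational transfer functions, the pole-residue formula is found in Gugercin, Antoulas and Beattie \cite[Lemma 2.4]{GAB}. The extension to \textsf{LTP} systems in \cite{MGB} integrates over expanding rectangles that pass between infinitely many poles. To estimate the sides, it assumes H\"older continuity of order greater than $\frac12$, and it invokes Bernstein's theorem and a decay rate for Fourier coefficients. Infinitely many poles also arise for delay systems. Pontes Duff, Poussot-Vassal and Seren \cite{PPS} use an infinite pole-residue decomposition in that setting, and Mlinari\'c, Benner and Gugercin \cite{MBG} work with sequences of contours.

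That pairing with a one-pole function amounts to a point evaluation is the classical reproducing property of the Hardy space. Tilki, Breiten and Gugercin \cite[Section 4.2]{TBG} use it, together with linearity, for finitely many poles. Our proof of Theorem~\ref{thm:key} applies the same idea to a summable family of poles.

The bound with constant $\sqrt{2N+1}$ is proved in \cite{MGB} by splitting the system into subsystems, estimating each as a sum of shifted resolvents, and reindexing a double sum. We use instead a factorization of $\bb(t)$ and $\bc(t)$ into constant matrices and a vector of phases. Stykel and Vasilyev \cite{SV} separate the time dependence of an input matrix in a similar way. Bender and Beattie \cite[Section 3]{BB} write down this very factorization and combine it with Cauchy--Schwarz to discuss output errors in terms of the $\mathsf H_\infty$ norm. Here it is applied to the impulse response.

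\subsection{Time-Invariant Systems}

For $f\in\Lt(0,\infty)$ and $\operatorname{Re}s>0$, let $\hat f(s)=\int_0^\infty f(r)e^{-sr}\,dr$. By Plancherel's theorem,
\begin{equation}\label{eq:plancherel}
\langle\hat f,\hat h\rangle_\Ht
:=\frac1{2\pi}\int_{-\infty}^\infty\overline{\hat f(\ii\omega)}\,\hat h(\ii\omega)\,d\omega
=\int_0^\infty\overline{f(r)}\,h(r)\,dr .
\end{equation}
Likewise, an \textsf{LTI} system $H$ with matrix impulse response $\bK(r)$ has
$\|H\|_\Ht^2=\int_0^\infty\|\bK(r)\|_F^2\,dr$, which we allow to be infinite. Here $\|\cdot\|_F$ is the Frobenius norm. An unmarked norm is the Euclidean norm of a vector or the operator norm of a matrix.

\subsection{Time-Periodic Systems}

Floquet's theorem (see, e.g., \cite{Gri}) states that the transition matrix of $\dot\bx=\bA(t)\bx$ equals $\bP(t)e^{\bQ(t-\tau)}\bP(\tau)^{-1}$. Here $\bQ$ is constant, $\bP$ is continuous, invertible and $T$-periodic, and both may be complex. Replacing $(\bA,\bb,\bc)$ by $(\bQ,\bP^{-1}\bb,\bP^T\bc)$ preserves the impulse response $g(t,\tau)$ and the square integrability of $\bb$ and $\bc$. We may therefore assume this \emph{Floquet form}, in which
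\begin{equation}\label{eq:impulse}
g(t,t-r)=\bc^T(t)\,e^{\bQ r}\,\bb(t-r),\qquad r\ge0 .
\end{equation}
We write $\bb_\ell=\frac1T\int_0^Te^{-\ii\ell\omega_0t}\bb(t)\,dt$, and define $\bc_\ell$ in the same way. The \emph{subsystems} of $\cG$ are the Fourier coefficients
\[
g_k(r)=\frac1T\int_0^Te^{-\ii k\omega_0t}g(t,t-r)\,dt,\qquad k\in\Z .
\]
A second system $\cH$ of the same period has impulse response $h$ and subsystems $h_k$.

\section{The $\Ht$ Analysis in the Time Domain}

\subsection{The Periodic Inner Product and Its Finiteness}

As in \cite{MGB}, set
\[
\langle\cG,\cH\rangle_\Ht=\frac1T\int_0^T\!\!\int_0^\infty\overline{g(t,t-r)}\,h(t,t-r)\,dr\,dt,
\qquad \|\cG\|_\Ht^2=\langle\cG,\cG\rangle_\Ht .
\]
Parseval's identity in $t$, integrated over $r$, gives $\|\cG\|_\Ht^2=\sum_k\int_0^\infty|g_k|^2\,dr$. Thus $g_k\in\Lt(0,\infty)$ whenever $\|\cG\|_\Ht<\infty$. For two systems of finite norm, polarization gives the absolutely convergent sum
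\begin{equation}\label{eq:parseval}
\langle\cG,\cH\rangle_\Ht=\sum_{k\in\Z}\langle\hat g_k,\hat h_k\rangle_\Ht .
\end{equation}

Finiteness needs only the usual exponential stability estimate. The H\"older condition of \cite[Theorem 3.5]{MGB} plays no role.

\begin{theorem}\label{thm:finite}
If the Floquet matrix $\bQ$ of \eqref{eq:sys} is Hurwitz, then $\|\cG\|_\Ht<\infty$.
\end{theorem}

\begin{proof}
Choose $M,a>0$ with $\|e^{\bQ r}\|\le Me^{-ar}$ for $r\ge0$. Use \eqref{eq:impulse} and cut the $r$-axis into periods:
\[
\int_0^\infty|g(t,t-r)|^2\,dr\le M^2\|\bc(t)\|^2\sum_{m\ge0}e^{-2amT}\int_0^T\|\bb(\tau)\|^2\,d\tau .
\]
The right side is integrable over $0\le t\le T$.
\end{proof}

\subsection{Poles and Residues}

The entire pole-residue theory follows from one identity, in which the first factor is an arbitrary square integrable function.

\begin{theorem}\label{thm:key}
Let $\cH=\sys{\bQ}{\bb(t)}{\bc^T(t)}$, where $\bQ$ is Hurwitz and diagonalizable with eigenvalues $\lambda_1,\dots,\lambda_n$, and $\bb,\bc$ are $T$-periodic and square integrable over a period. Put
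\[
\lambda_j^{(\ell)}=\lambda_j-\ii\ell\omega_0,\qquad
\Lambda=\{\lambda_j^{(\ell)}:1\le j\le n,\ \ell\in\Z\}.
\]
Then each $\hat h_k$ extends meromorphically to $\mathbb C$, and its poles are simple and lie in $\Lambda$. For every $f\in\Lt(0,\infty)$,
\begin{equation}\label{eq:key}
\int_0^\infty f(r)\,h_k(r)\,dr=\sum_{\mu\in\Lambda}\hat f(-\mu)\,\res[\hat h_k,\mu],
\end{equation}
and the series converges absolutely.
\end{theorem}

\begin{proof}
Fix $k$, and diagonalize to write $e^{\bQ r}=\sum_{j=1}^ne^{\lambda_jr}\bE_j$. The function $t\mapsto\bb(t-r)$ has Fourier coefficients $e^{-\ii\ell\omega_0r}\bb_\ell$. Parseval's identity therefore gives the $k$th Fourier coefficient of the product $\bc^T(t)e^{\bQ r}\bb(t-r)$ as
\begin{equation}\label{eq:hk}
h_k(r)=\sum_{\ell\in\Z}\sum_{j=1}^n\phi_{j\ell}\,e^{\lambda_j^{(\ell)}r},
\qquad \phi_{j\ell}=\bc_{k-\ell}^T\bE_j\bb_\ell .
\end{equation}
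Since $\{\bb_\ell\}$ and $\{\bc_\ell\}$ are square summable, $\sum|\phi_{j\ell}|<\infty$ by Cauchy--Schwarz. Every exponential in \eqref{eq:hk} has modulus at most $e^{-ar}$, where $a=-\max_j\operatorname{Re}\lambda_j>0$, and $f(r)e^{-ar}$ is integrable. So we may multiply by $f$ and integrate term by term, obtaining the absolutely convergent series
\begin{equation}\label{eq:termwise}
\int_0^\infty f(r)\,h_k(r)\,dr=\sum_{\ell\in\Z}\sum_{j=1}^n\hat f(-\lambda_j^{(\ell)})\,\phi_{j\ell}.
\end{equation}

It remains to recognize the coefficients as residues. The choice $f(r)=e^{-sr}$, with $\operatorname{Re}s>0$, gives $\hat h_k(s)=\sum_{\ell,j}\phi_{j\ell}/(s-\lambda_j^{(\ell)})$. On any disc, all but finitely many of these terms are holomorphic and bounded by $|\phi_{j\ell}|$. The series is thus meromorphic on $\mathbb C$ with at most simple poles, all in $\Lambda$. Its residue at $\mu$ is the sum of those $\phi_{j\ell}$ for which $\lambda_j^{(\ell)}=\mu$. Grouping the terms of \eqref{eq:termwise} by the value of $\lambda_j^{(\ell)}$ gives \eqref{eq:key}.
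\end{proof}

\begin{theorem}\label{thm:poleres}
Let $\cH$ and $\Lambda$ be as in Theorem~\ref{thm:key}, and let $\cG$ be any $T$-periodic system with $\|\cG\|_\Ht<\infty$. Then
\begin{align}
\langle\hat g_k,\hat h_k\rangle_\Ht&=\sum_{\mu\in\Lambda}\overline{\hat g_k(-\bar\mu)}\;\res[\hat h_k,\mu]\qquad(k\in\Z),\label{eq:sub}\\
\langle\cG,\cH\rangle_\Ht&=\sum_{k\in\Z}\sum_{\mu\in\Lambda}\overline{\hat g_k(-\bar\mu)}\;\res[\hat h_k,\mu].\label{eq:full}
\end{align}
Taking $\cG=\cH$ gives $\|\hat h_k\|_\Ht^2$ and $\|\cH\|_\Ht^2$. If $g$ is real, the weight $\overline{\hat g_k(-\bar\mu)}$ equals $\hat g_{-k}(-\mu)$.
\end{theorem}

\begin{proof}
By \eqref{eq:plancherel}, formula \eqref{eq:sub} is \eqref{eq:key} with $f=\overline{g_k}$. Since $\|\cH\|_\Ht<\infty$ by Theorem~\ref{thm:finite}, summing with \eqref{eq:parseval} gives \eqref{eq:full}. If $g$ is real, then $\overline{g_k}=g_{-k}$.
\end{proof}

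\subsection{Comparison with the Original Statements}\label{sec:compare}

Theorems 3.6 and 3.7 of \cite{MGB} concern two systems with a common Hurwitz matrix $\bQ$. They assume simple eigenvalues, $\max_j|\operatorname{Im}\lambda_j|<\omega_0$, and H\"older continuous input and output maps. Every such pair satisfies the hypotheses of Theorem~\ref{thm:poleres}. The sum printed there for $\langle\hat g_k,\hat h_k\rangle_\Ht$ is
\begin{equation}\label{eq:printed}
\sum_{\ell\in\Z}\sum_{j=1}^n\hat g_k(-\lambda_j^{(\ell)})\,\res[\hat h_k,\lambda_j^{(\ell)}].
\end{equation}
It differs from \eqref{eq:sub} in two respects.

\emph{Conjugation.} The contour argument of \cite{MGB} addresses the integral of $\hat g_k(-\ii\omega)\hat h_k(\ii\omega)$. That integral is covered by our theorem as well, since \eqref{eq:plancherel} and \eqref{eq:key} with $f=g_k$ give
\[
\frac1{2\pi}\int_{-\infty}^\infty\hat g_k(-\ii\omega)\,\hat h_k(\ii\omega)\,d\omega
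=\sum_{\mu\in\Lambda}\hat g_k(-\mu)\,\res[\hat h_k,\mu].
\]
This is the inner product when $g_k$ is real. However, the subsystems of a real \textsf{LTP} system are complex in general. The formulas for the norms and for $\langle\cG,\cH\rangle_\Ht$ therefore need the conjugated weight (Section~\ref{ex:conj}).

\emph{Coincident poles.} If the points $\lambda_j^{(\ell)}$ are distinct, then summing over $\Lambda$ is the same as summing over $(j,\ell)$. For simple eigenvalues this is guaranteed by $\max_j|\operatorname{Im}\lambda_j|<\omega_0/2$, but not by $\max_j|\operatorname{Im}\lambda_j|<\omega_0$ (Section~\ref{ex:double}). When points coincide, each must be counted once. Alternatively, one may keep the double sum and read each residue as the coefficient $\phi_{j\ell}$, as in \eqref{eq:termwise}.

\section{The $\Ht$ Bound for Model Reduction}

\subsection{From an \textsf{LTP} System to an \textsf{LTI} System}

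Suppose now that $\bb_\ell=\bc_\ell=0$ for $|\ell|>N$, and put
\[
\bB=[\bb_{-N},\dots,\bb_N],\qquad \bC=[\bc_{-N},\dots,\bc_N],\qquad
\bpsi(t)=[e^{-\ii N\omega_0t},\dots,e^{\ii N\omega_0t}]^T .
\]
Then $\bb(t)=\bB\bpsi(t)$ and $\bc(t)=\bC\bpsi(t)$. The \textsf{LTI} system \emph{associated} with $\cG$ is $H=\sys{\bQ}{\bB}{\bC^T}$, whose impulse response is $\bK(r)=\bC^Te^{\bQ r}\bB$. The opposite sign convention for Fourier series, which also appears in \cite{MGB}, only reorders the inputs and outputs of $H$.

\begin{theorem}\label{thm:bound}
Let $\cG=\sys{\bQ}{\bb(t)}{\bc^T(t)}$, where $\bb$ and $\bc$ are trigonometric polynomials of degree at most $N$. Then its associated system $H$ satisfies
\[
\|\cG\|_\Ht\le\sqrt{2N+1}\,\|H\|_\Ht .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:impulse}, $g(t,t-r)=\bpsi(t)^T\bK(r)\bpsi(t-r)$. Since $\|\bpsi(t)\|^2=2N+1$, Cauchy--Schwarz gives
\[
\frac1T\int_0^T|g(t,t-r)|^2\,dt\le\frac{2N+1}T\int_0^T\|\bK(r)\bpsi(t-r)\|^2\,dt=(2N+1)\|\bK(r)\|_F^2,
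\]
where the equality holds because the entries of $\bpsi$ are orthonormal over a period. Integrate over $r\ge0$.
\end{proof}

\subsection{Error Bounds for Reduced Models}

Let $\cG$ be in Floquet form. Let $\cG_{[N]}$ be obtained by discarding the harmonics of $\bb$ and $\bc$ of order greater than $N$, and let $H_{[N]}$ be its associated system. The a posteriori bounds of \cite[Section 4]{MGB} now follow.

\begin{corollary}
Let $\widetilde\cG$ be any $T$-periodic system in Floquet form whose input and output maps are trigonometric polynomials of degree at most $N$, and let $\widetilde H$ be its associated system. Then
\[
\|\cG-\widetilde\cG\|_\Ht\le\|\cG-\cG_{[N]}\|_\Ht+\sqrt{2N+1}\,\|H_{[N]}-\widetilde H\|_\Ht .
\]
\end{corollary}

\begin{proof}
The difference $\cG_{[N]}-\widetilde\cG$ has a Floquet form with state matrix $\operatorname{diag}(\bQ,\widetilde\bQ)$, and its associated system is $H_{[N]}-\widetilde H$. Apply Theorem~\ref{thm:bound} and the triangle inequality.
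\end{proof}

In particular, $\widetilde\cG$ may be the Petrov--Galerkin reduction of $\cG_{[N]}$ by constant matrices with $\bW^T\bV=\mathbf I$. In that case $\widetilde H=\sys{\bW^T\bQ\bV}{\bW^T\bB}{\bC^T\bV}$. The first term of the bound vanishes if $\bb$ and $\bc$ already have degree at most $N$.

\section{Examples}

The first two examples are real systems that meet all the hypotheses of \cite[Theorems 3.6 and 3.7]{MGB}. The third shows that Theorem~\ref{thm:bound} is sharp.

\subsection{A Modulated Output}\label{ex:conj}

Take $\omega_0=1$, $\bQ=-1$, $\bb=1$ and $\bc(t)=\sin t$. Then $g(t,t-r)=e^{-r}\sin t$, so $\|\cG\|_\Ht^2=\frac14$. The only nonzero subsystems are $\hat g_{\pm1}(s)=\pm1/(2\ii(s+1))$. With $\cH=\cG$, formula \eqref{eq:full} gives $2\cdot\frac{-1}{4\ii}\cdot\frac1{2\ii}=\frac14$. The sum of \eqref{eq:printed} over $k$ is $-\frac14$.

\subsection{A Resonant Pair of Eigenvalues}\label{ex:double}

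Take $\omega_0=2$, $\bQ=\left[\begin{smallmatrix}-1&1\\-1&-1\end{smallmatrix}\right]$ and $\bb=\bc=[1,0]^T$. The only nonzero subsystem is $g_0(r)=e^{-r}\cos r$, and $\|\cG\|_\Ht^2=\frac38$. The eigenvalues $\lambda_{1,2}=-1\pm\ii$ satisfy $|\operatorname{Im}\lambda_j|<\omega_0$, yet $\lambda_2^{(\ell)}=\lambda_1^{(\ell+1)}$. Both residues of $\hat g_0$ equal $\frac12$, and $\hat g_0(1\mp\ii)=(3\pm\ii)/8$. With $\cH=\cG$, formula \eqref{eq:full} gives $\frac38$. The sum \eqref{eq:printed} counts each pole twice and gives $\frac34$.

\subsection{Equality in the Bound}

Index $2N+1$ states by $k=-N,\dots,N$, and take
\[
\bQ=\operatorname{diag}(-1+\ii k\omega_0),\qquad \bb(t)=\bpsi(t),\qquad \bc(t)=\bpsi(-t).
\]
Then $g(t,t-r)=(2N+1)e^{-r}$. Since $\bB$ and $\bC$ are permutation matrices, $\|\bK(r)\|_F^2=(2N+1)e^{-2r}$. Hence
\[
\|\cG\|_\Ht^2=\tfrac12(2N+1)^2=(2N+1)\|H\|_\Ht^2 .
\]
In the coordinates $x_0$, $x_k+x_{-k}$ and $(x_k-x_{-k})/\ii$, for $1\le k\le N$, the data $\bQ,\bb,\bc$ are real, while $g$ and $\bK$ are unchanged. So the constant cannot be lowered even for real stable systems.

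\section{Conclusions}

The $\Ht$ results of \cite{MGB} can be read off from the impulse response \eqref{eq:impulse}. Exponential decay gives finiteness for Hurwitz $\bQ$. Termwise integration gives the corrected pole-residue formula when $\bQ$ is also diagonalizable. Cauchy--Schwarz gives the sharp comparison with an \textsf{LTI} system when there are finitely many harmonics.

Theorem~\ref{thm:poleres} does not require the two systems to share a state matrix. It therefore applies to a stable full model paired with a stable, diagonalizable reduced one. This is the pairing needed to study interpolatory optimality conditions for \textsf{LTP} systems, a question raised in \cite{MGB} that we have not pursued here.

\end{document}
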